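\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf x}
\newcommand{\bv}{\mathbf v}
\newcommand{\bt}{\bm\theta}
\newcommand{\bw}{\bm\omega}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\sign}{\operatorname{sign}}

\title{Attribute-Efficient Learning in Two-Layer Networks\\ by Stochastic Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner is attribute-efficient if its sample size is logarithmic in the number $d$ of input variables. Mirror descent gives linear models this property. For two-layer networks on Boolean inputs, the existing theory needs order $d$ samples even for merged-staircase targets. We show that one layerwise pass of stochastic mirror descent learns every merged-staircase function with constant width and $O(\log d)$ samples, which is optimal. This follows from an agnostic guarantee that holds for all bounded targets. For a general junta, the width that this algorithm needs is of order exactly $d^{\kappa}$, where $\kappa$ is a combinatorial invariant of the Fourier support. With restarts, every junta of leap $\ell$ is learned with constant width, $O(\log d)$ samples and $O(d^{\ell}\log d)$ operations. The proofs follow the mean-field flow in the mirror domain. There we construct a cusp on which Fourier coefficients cannot cancel one another.
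\end{abstract}

\section{Introduction}

Neural networks are often trained on data in which most input variables say nothing about the label. Statistically, such variables are cheap. A \emph{junta}, that is, a function of a fixed number of the $d$ binary inputs, can be identified from $O(\log d)$ random examples. Whether a trained network attains this order depends on its architecture and on the algorithm that trains it.

As for the architecture, a two-layer network is an average of simple units, and a unit can discover the relevant variables one at a time. Abbe, Boix-Adser\`a and Misiakiewicz \cite{ABM22} made this precise for stochastic gradient descent (SGD) in the mean-field regime. A junta is a \emph{merged staircase} if its monomials can be ordered so that each introduces at most one new variable. They proved that this property is necessary for learning from $O(d)$ samples in that regime. It is sufficient for almost every choice of coefficients, but there are exceptions.

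As for the algorithm, its geometry matters. Rotation-invariant training can need $\Omega(d)$ examples when only one variable is relevant \cite{Ng,WKA}. Multiplicative updates, which are instances of mirror descent, need $O(\log d)$ examples for sparse linear targets \cite{Lit,KW}. Their analysis relies on convexity and does not apply to a hidden layer. Meanwhile, greedy regression trees do learn generic merged staircases from $O(\log d)$ samples \cite{TKB}. This leaves an exponential gap between the guarantees for trees and for networks, and the following problem.

\begin{quote}
\emph{Which Boolean targets can a fully connected two-layer network learn from $O(\log d)$ samples by first-order training, and how wide must it be?}
\end{quote}

We answer it using an idea of Kargin, Salehi and Hassibi \cite{KSH}. They analyze stochastic mirror descent (SMD) on an average ensemble by splitting each update, in the mirror domain, into a drift and a martingale. In the limit, the potential acts on the parameters only through its inverse Hessian. We choose a potential for which this factor vanishes on a cube of mirror variables. The martingale then has no effect on an irrelevant weight as long as it is small in the \emph{maximum} norm, which costs only $\log d$ samples. The position of a unit inside the cube also supplies randomness that is invisible in its weights. This randomness removes the exceptional targets.

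\subsection{Contributions and Prior Work}

Theorem~\ref{thm:main} shows that, for any bounded target, layerwise SMD learns all large Fourier coefficients that can be reached along a short staircase. It assumes neither sparsity nor genericity, and its sample size is logarithmic in $d$. Theorem~\ref{thm:width} determines the width that this algorithm needs for each junta. Constant width suffices if and only if the junta is a merged staircase. Theorem~\ref{thm:restart} shows that restarts attain, for every junta, both the optimal sample size and, up to a logarithm, the running time given by the correlational statistical query bound.

The closest work is \cite{ABM22}, which builds on the mean-field limits of \cite{MMN,CB} and the staircase functions of \cite{Stair}. Joshi, Misiakiewicz and Srebro \cite{JMS} extend it to other losses and break symmetries by perturbing step sizes, still with order $d$ samples. The leap was introduced in \cite{ABM23}. That paper conjectures that SGD learns a target of leap $\ell$ in time $\tilde\Theta(d^{\max(\ell,2)})$, and proves an upper bound of this form for a class of Gaussian targets. Parities are treated in \cite{Barak,Gla}, among other works. Edelman et al.\ \cite{Edel} show that, for parities, sparse initialization trades width for samples; our seeds come from their idea. Vural and Erdogdu \cite{VE} obtain sparsity-dependent sample sizes for Gaussian index models by adding a pruning step. We know of no earlier logarithmic sample bound for networks that covers all merged staircases, or all juntas at the leap exponent.

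Our potential is that of the linearized Bregman method \cite{Yin}, which Bungert et al.\ \cite{Bun} used to grow networks from a sparse start. The restart rule resembles the greedy growth of Fourier supports in \cite{KST}. The limit theorem of \cite{KSH} assumes a smooth potential and a fixed dimension, so we prove the estimates we need directly.

\section{Preliminaries}

\subsection{Notations}

Vectors are written in bold, and $[d]=\{1,\dots,d\}$. For $S\subseteq[d]$, $\mathbf 1_S$ is its indicator vector and $\chi_S(\mathbf u)=\prod_{j\in S}u_j$. We identify $\R^B$ with the vectors of $\R^d$ supported on $B$. For a function of the input, $\|f\|^2=\E f(\x)^2$. A set $V'$ precedes $V$ in \emph{colexicographic order} if the largest element of their symmetric difference lies in $V$.

\subsection{Problem Setup}

We observe independent copies $(\x^k,y^k)$ of a pair $(\x,y)\in\R^d\times\R$, where $d\ge2$. The target is $h(\x)=\E[y\mid\x]$, and the excess risk of a predictor $f$ is $R(f)=\|f-h\|^2$. The predictors are two-layer networks
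\[
f(\x)=\sum_{i=1}^n a_i\,\sigma(\bt_i^T\x).
\]
As in the positive results of \cite{ABM22,ABM23}, the hidden layer is trained first and the output layer second. Each phase makes one pass over $K$ fresh samples.

\subsubsection{Stochastic Mirror Descent Updates}

The hidden layer uses the strongly convex potential and mirror map
\[
\psi(\bt)=\|\bt\|_1+\tfrac12\|\bt\|_2^2,
\qquad
[\nabla\psi^*(\bw)]_j=\sign(\omega_j)\,(|\omega_j|-1)_+ .
\]
During the first phase the network is the average ensemble $f^k(\x)=\frac\alpha n\sum_i\sigma(\x^T\bt_i^k)$, with a fixed scale $\alpha>0$. SMD on the squared loss reads
\begin{equation}\label{eq:smd}
\bt_i^k=\nabla\psi^*(\bw_i^k),\qquad
\bw_i^{k+1}=\bw_i^k+\frac TK\big(y^{k+1}-f^k(\x^{k+1})\big)\,
\sigma'\big((\x^{k+1})^T\bt_i^k\big)\,\x^{k+1},
\end{equation}
for $k=0,\dots,K-1$. Here $T$ is the total training time.

The entries $\omega^0_{ij}$ are independent. With probability $p_j$ the entry is uniform on $[1,2]$, and we call $j$ a \emph{seed} of unit $i$. Otherwise it has the triangular density
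\[
\omega\mapsto(1-\gamma-|\omega|)_+/(1-\gamma)^2,
\]
where $\gamma\in(0,1/2]$, and then $\theta_{ij}^0=0$. Except in Theorem~\ref{thm:restart}, we take $p_j=1/d$.

The second phase is SMD with the entropy potential. Write $a_i=\Lambda(q_i^+-q_i^-)$, with $\Lambda\ge1$ and $\mathbf q$ in the simplex of $\R^{2n}$. The gradients of $\frac12(y-f(\x))^2$ with respect to $\mathbf q$ have entries bounded by $G=2\Lambda^2$ when $|y|,|\sigma|\le1$. Start from the uniform vector, use the step size $\sqrt{2\log(2n)/K}/G$, and let $\hat f$ be the average of the $K$ predictors. The regret of this method is at most $G\sqrt{2K\log(2n)}$ (see \cite[Chapters 4 and 6]{Bub}). Hence, conditionally on the first phase,
\begin{equation}\label{eq:readout}
\E R(\hat f)\le\min_{\|\mathbf a\|_1\le\Lambda}R\Big(\sum_i a_i\sigma(\x^T\bt_i^K)\Big)
+4\Lambda^2\sqrt{\frac{2\log(2n)}K}.
\end{equation}
\emph{The task is to show that the first phase makes this minimum small when $K$ is of order $\log d$.}

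\section{Main Result}

Section~\ref{sec:ct} describes the flow behind the updates, Section~\ref{sec:ladder} introduces the combinatorial notions, and Section~\ref{sec:guar} states the guarantees. Fix an integer $r\ge1$. The following conditions are in force throughout.

\begin{assump}\mbox{}
\begin{itemize}
\item[(i)] The coordinates of $\x$ are independent. Each takes two values, has mean $0$ and variance $1$, and satisfies $|x_j|\le b$.
\item[(ii)] The label satisfies $|y|\le1$.
\item[(iii)] $\sigma\in\mathcal C^{r+1}(\R)$, $|\sigma^{(k)}|\le1$ for $0\le k\le r+1$, and $|\sigma^{(k)}(0)|\ge c_0>0$ for $0\le k\le r$.
\end{itemize}
\end{assump}

Condition (i) covers the uniform distribution on $\{\pm1\}^d$ and standardized biased bits. It makes the $\chi_S$ an orthonormal basis, so $h=\sum_S\hat h(S)\chi_S$ with $\sum_S\hat h(S)^2\le1$. Nonvanishing derivatives at the origin are also assumed in \cite{ABM22}. Condition (iii) holds for $\sin(\cdot+\pi/4)$, and for a suitable multiple of a generically shifted logistic function.

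\subsection{Continuous Time Viewpoint}\label{sec:ct}

Define the velocity field
\[
\bv(\bt)=\E\big[h(\x)\,\sigma'(\bt^T\x)\,\x\big].
\]
Since the $x_j$ are orthonormal, Bessel's inequality gives
\begin{equation}\label{eq:lip}
\|\bv(\bt)\|_2\le1,\qquad \|\bv(\bt)-\bv(\bt')\|_2\le\|\bt-\bt'\|_2 .
\end{equation}
Following \cite{KSH}, we subtract from each update its conditional mean:
\begin{equation}\label{eq:decomp}
\bw_i^k=\bw_i^0+\frac TK\sum_{l<k}\big(\bv(\bt_i^l)-\mathbf e_i^l\big)+\mathbf M_i^k,
\qquad
\mathbf e_i^l=\E_{\x}\big[f^l(\x)\,\sigma'(\x^T\bt_i^l)\,\x\big].
\end{equation}
The interaction term satisfies $\|\mathbf e_i^l\|_\infty\le\alpha$. Each $M_{ij}^k$ is a martingale in $k$ with increments bounded by $2(1+\alpha)bT/K$. The maximal Azuma--Hoeffding inequality and a union bound give
\begin{equation}\label{eq:azuma}
\Pr\Big(\max_{i,j,k}|M^k_{ij}|>a\Big)\le2nd\,\exp\Big(-\frac{Ka^2}{8(1+\alpha)^2b^2T^2}\Big).
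\end{equation}

Dropping $\mathbf e$ and $\mathbf M$ leads to the continuity equation
\[
\partial_t\pi_t=-\nabla_{\bw}\cdot\big(\pi_t\,\bv(\nabla\psi^*(\bw))\big)
\]
for the law of the mirror variables. This is the mirror-domain equation of \cite{KSH} at small output scale. Their inverse Hessian becomes the projection onto the coordinates with $|\omega_j|>1$. We only need the trajectories of this equation. A \emph{characteristic on $B\subseteq[d]$} is a curve $\bw:[0,T]\to\R^B$ satisfying
\begin{equation}\label{eq:char}
\dot\omega_j(t)=v_j(\bt(t))\quad(j\in B),\qquad \bt(t)=\nabla\psi^*(\bw(t)).
\end{equation}
This vector field is $1$-Lipschitz, so the equation has unique solutions in both directions of time.

\subsection{Ladders and the Seed Number}\label{sec:ladder}

Call $S$ \emph{$\tau$-heavy} if $|\hat h(S)|\ge\tau$. A \emph{$\tau$-ladder} is a list $j_1,\dots,j_m$ of distinct coordinates with a distinguished initial segment, its \emph{base}. We require that every $j_k$ outside the base satisfy
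\[
j_k\in S\subseteq\{j_1,\dots,j_k\}\quad\text{for some $\tau$-heavy set }S.
\]
The base and the list may be empty. Let $\mathcal L(\kappa,r,\tau)$ be the family of $\tau$-heavy sets that are contained in a $\tau$-ladder of length at most $r$ with a base of size at most $\kappa$.

Now let $h$ be a nonconstant junta. Write $\mathcal S=\{S:\hat h(S)\ne0\}$ for its Fourier support, $I=\bigcup_{S\in\mathcal S}S$ for its relevant coordinates, and $P=|I|$. The \emph{closure} $\cl(U)$ is obtained from $U$ by repeatedly adding any coordinate that is the only missing element of some $S\in\mathcal S$. The \emph{seed number} of $h$ is
\[
\kappa(h)=\max_{S\in\mathcal S}\ \min\{|U|:S\subseteq\cl(U)\}.
\]
The \emph{leap} $\ell(h)$ is the least $\ell$ for which $\mathcal S$ can be ordered so that each set has at most $\ell$ elements outside the union of its predecessors \cite{ABM23}.

Thus $\kappa(h)=0$ exactly for merged staircases. A parity of degree $k$ has $\ell=k$ and $\kappa=k-1$. The function $\frac12(x_1x_2+x_1x_2x_3x_4)$ has $\ell=2$ and $\kappa=2$, so the leap does not determine the seed number.

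\subsection{Learning Guarantees}\label{sec:guar}

\begin{theorem}[Agnostic guarantee]\label{thm:main}
There is a constant $C=C(r,b,c_0)$ with the following property. Let $\tau,\varepsilon\in(0,1/2]$ and $T=1/4$. Choose $\alpha,\gamma,\Lambda$ by \eqref{eq:params} below; these values depend only on $r,b,c_0,\tau,\varepsilon$. For every integer $\kappa\ge0$, if
\[
n\ge(\tau\varepsilon)^{-C}d^{\kappa}
\qquad\text{and}\qquad
K\ge(\tau\varepsilon)^{-C}\log(nd),
\]
then
\[
\E R(\hat f)\le\sum_{S\notin\mathcal L(\kappa,r,\tau)}\hat h(S)^2+\varepsilon .
\]
\end{theorem}

In this theorem the target may depend on all $d$ coordinates. In the next two, $h$ is a fixed nonconstant junta whose location $I$ is unknown, and $d$ grows. We take $r=P$ and any $0<\tau\le\min\{1/2,\min_{S\in\mathcal S}|\hat h(S)|\}$.

\begin{theorem}[The width threshold]\label{thm:width}\mbox{}
\begin{itemize}
\item[(a)] With the parameters of Theorem~\ref{thm:main}, there is a constant $C$, independent of $d$, such that $n\ge Cd^{\kappa(h)}$ and $K\ge C\log(nd)$ imply $\E R(\hat f)\le\varepsilon$.
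\item[(b)] Fix any $\alpha,T>0$ and $\gamma\in(0,1/2]$. There is a constant $C$ such that the following holds whenever $K\ge C\log(nd)$, $n\ge4\alpha T/\gamma$ and $n=o(d^{\kappa(h)})$. With probability $1-o(1)$ as $d\to\infty$, every linear combination $f$ of the trained units has $R(f)\ge\tau^2$.
\end{itemize}
\end{theorem}

The obstruction in (b) is that a unit cannot use what a few lucky units have discovered. Restarts remove it. Begin with $A=\emptyset$ and repeat the following round $J$ times, always on the \emph{same} $K$ samples:
\begin{enumerate}
\item Initialize afresh, with $p_j=1/2$ for $j\in A$ and $p_j=1/d$ otherwise, and run \eqref{eq:smd}.
\item Add to $A$ every $j$ for which some unit has $\theta_{ij}^0=0$ and $\theta_{ij}^K\ne0$.
\end{enumerate}
Then train the output layer on the units of the last round. The whole procedure uses $2K$ samples.

\begin{theorem}[Restarts attain the leap]\label{thm:restart}
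With the parameters of Theorem~\ref{thm:main}, there is a constant $C$, independent of $d$, such that the restarted algorithm has $\E R(\hat f)\le\varepsilon$ whenever
\[
n\ge C,\qquad J\ge C,\qquad nJ\ge Cd^{\ell(h)-1},\qquad K\ge C\log(ndJ).
\]
In particular, constant width, $O(\log d)$ samples and $O(d^{\ell(h)}\log d)$ arithmetic operations suffice.
\end{theorem}

\begin{remark}[Optimality]
No learner can use $o(\log d)$ samples. Take uniform inputs and noiseless labels, and place $h$ on a random one of $\lfloor d/P\rfloor$ disjoint blocks. Two such targets are at squared distance $2\operatorname{Var}h$, so a predictor with risk below $\frac12\operatorname{Var}h$ identifies the block. Given $m$ inputs there are at most $2^{Pm}$ label sequences. The success probability is therefore at most $2^{Pm}/\lfloor d/P\rfloor$.

For uniform inputs, learning with correlational statistical queries of constant tolerance takes $\Omega(d^{\ell(h)})$ queries \cite{ABM23,JMS}. The running time in Theorem~\ref{thm:restart} matches this benchmark up to a logarithm. The benchmark is not a lower bound for all algorithms.
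\end{remark}

\begin{remark}[Biased inputs]
Let $g$ be a multilinear function of $P$ independent signs with means $\bm\mu$, and let $h$ be the same function of the standardized signs. Then $\hat h(\{j\})=\sqrt{1-\mu_j^2}\,\partial_jg(\bm\mu)$. For a relevant coordinate this is nonzero for almost every $\bm\mu$, as is familiar from smoothed analysis \cite{KST}. So for almost every bias, \emph{every} junta has $\kappa=0$. It is then learned without restarts, at constant width and from $O(\log d)$ samples.
\end{remark}

The three theorems are proved in Section~\ref{sec:proofs}. They rest on a property of the characteristics, to which we turn first.

\section{Geometric Formulation}

We must show that the flow carries some units to points where all coordinates of a ladder are nonzero. The difficulty is that different Fourier coefficients can cancel in the velocity. We avoid this by prescribing the \emph{final} point inside a thin cusp, where one term dominates each velocity outside the base, and running the flow backward. The result is a full cube of attainable weights.

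\begin{theorem}[An attainable cube]\label{thm:cube}
There is $\delta_*=\delta_*(r,b,c_0)\in(0,1)$ with the following property. Let $T=1/4$, $0<\delta_0\le\min\{\delta_*,\tau^2\}$, and
\[
E=4\cdot5^r,\qquad\beta=\delta_0^{\,E^{2^r+1}}.
\]
Let $B$ be the set of entries of a $\tau$-ladder of length at most $r$, with base $U_0$. Then there are $U\subseteq U_0$ and $\bt^\star\in\R^B$, with $2\beta\le|\theta_j^\star|\le\delta_0$ for $j\in B$, such that every $\bt\in\R^B$ with $\|\bt-\bt^\star\|_\infty\le\beta$ equals $\bt(T)$ for a characteristic on $B$ satisfying
\begin{equation}\label{eq:start}
\omega_j(0)\in[1+\beta,2-\beta]\quad(j\in U),
\qquad
|\omega_j(0)|\le1-\beta\quad(j\in B\setminus U).
\end{equation}
\end{theorem}

\begin{proof}
The case $B=\emptyset$ is trivial. Each smallness condition below involves only $r,b,c_0$ and is met by the choice of $\delta_*$.

\emph{Step 1: expansion of the velocity.}
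If $\bt$ is supported on a set $Z$ and $\theta_j=0$, Parseval's identity gives
\begin{equation}\label{eq:fourier}
v_j(\bt)=\sum_{V\subseteq Z\setminus\{j\}}\hat h(V\cup\{j\})\;\E\big[\chi_V(\x)\sigma'(\bt^T\x)\big].
\end{equation}
Let $x_l^-<x_l^+$ be the two values of $x_l$, and let $\tilde x_l$ be uniform on the interval between them. Since $x_l$ has mean $0$ and variance $1$, every $F\in\mathcal C^1$ satisfies
\[
\E[x_lF(x_l)]=\frac{F(x_l^+)-F(x_l^-)}{x_l^+-x_l^-}=\E F'(\tilde x_l).
\]
Apply this once for each $l\in V$, where $|V|\le r-1$. We obtain
\begin{equation}\label{eq:mV}
\E\big[\chi_V(\x)\sigma'(\bt^T\x)\big]=\chi_V(\bt)\,m_V(\bt),
\qquad |m_V|\le1,\quad |m_V(\bt)-\sigma^{(|V|+1)}(0)|\le b\|\bt\|_1 .
\end{equation}

\emph{Step 2: a gap among the coefficients.}
Put $\delta_{i+1}=\delta_i^E$. The intervals $[\sqrt{\delta_{i+1}},\sqrt{\delta_i})$, $0\le i\le2^r$, are disjoint. One of them therefore contains none of the at most $2^r$ numbers $|\hat h(S)|$, $S\subseteq B$. For that index put $\delta=\delta_i$ and $\rho=\delta^{5^r}$. Every $S\subseteq B$ is then either \emph{large}, with $|\hat h(S)|\ge\sqrt\delta$, or \emph{small}, with $|\hat h(S)|<\rho^2$. Heavy sets are large, and $\beta\le\rho^2$.

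As long as the base contains a nonempty large set, remove one element of that set from the base and place it directly after the remaining base. Call the final base $U$. Relabel the resulting list as $1,\dots,m$, with $U=\{1,\dots,m_0\}$. Now $U$ contains no nonempty large set, and each $j>m_0$ belongs to a large subset of $\{1,\dots,j\}$.

Let $\bt^{(j)}$ be $\bt\in\R^B$ with its $j$th entry set to zero. Define $\tilde v_j(\bt)$ by subtracting from $v_j(\bt)$ those terms in the expansion \eqref{eq:fourier} of $v_j(\bt^{(j)})$, with $Z=B$, for which $V\cup\{j\}$ is small. Then $\tilde v_j$ is Lipschitz, $|\tilde v_j-v_j|\le2^r\rho^2$, and $|\tilde v_j|\le2$. By \eqref{eq:lip} and \eqref{eq:mV},
\begin{equation}\label{eq:trunc}
\Big|\tilde v_j(\bt)-\sum_{\substack{V\subseteq B\setminus\{j\}\\V\cup\{j\}\text{ large}}}
\hat h(V\cup\{j\})\,\chi_V(\bt)\,m_V(\bt^{(j)})\Big|\le|\theta_j| .
\end{equation}

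\emph{Step 3: the cusp.}
For $j>m_0$, let $V_j$ be the colexicographically first set in the sum \eqref{eq:trunc}. By Step 2, $V_j\subseteq\{1,\dots,j-1\}$. Define signs recursively by $s_j=1$ for $j\le m_0$, and
\[
s_j=\sign\Big(\hat h(V_j\cup\{j\})\,\sigma^{(|V_j|+1)}(0)\prod_{l\in V_j}s_l\Big)\qquad(j>m_0).
\]
With the convention $z_0=\delta$, define the cusp
\[
\mathcal K=\big\{(s_jz_j)_{j=1}^m:\ 0\le z_j\le z_{j-1}^4\ \text{ for }1\le j\le m\big\}.
\]
On $\mathcal K$ the $z_j$ are nonincreasing in $j$. Since $1+\frac14+\frac1{16}+\dots\le2$,
\begin{equation}\label{eq:prod}
\prod_{1\le l<j}z_l\ge z_{j-1}^2,
\qquad\text{and hence}\qquad
z_j\le\delta^2\prod_{1\le l<j}z_l .
\end{equation}
If $V'$ precedes $V$, apply the second inequality to the largest element of their symmetric difference. It gives $|\chi_V(\bt)|\le\delta^2|\chi_{V'}(\bt)|$ on $\mathcal K$. It also gives $z_j\le\delta^2|\chi_{V_j}(\bt)|$. Therefore, for $\bt\in\mathcal K$ and $j>m_0$,
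\begin{equation}\label{eq:out}
s_j\tilde v_j(\bt)\ge|\chi_{V_j}(\bt)|\Big(\sqrt\delta\,(c_0-br\delta)-(2^r+1)\delta^2\Big)\ge32\,\delta\,z_{j-1}^2 .
\end{equation}
For $j\le m_0$, every $V$ in \eqref{eq:trunc} contains an index larger than $m_0$, so $|\chi_V(\bt)|\le z_j$. With $L=2^r$, this gives
\begin{equation}\label{eq:base}
|\tilde v_j(\bt)|\le Lz_j\qquad(\bt\in\mathcal K,\ j\le m_0).
\end{equation}

\emph{Step 4: the backward flow stays in the cusp.}
For $\mathbf u\in\R^m$, set $z_0(\mathbf u)=\delta$ and $z_j(\mathbf u)=\min\{(u_j)_+,z_{j-1}(\mathbf u)^4\}$. The map $\mathbf u\mapsto(s_lz_l(\mathbf u))_l$ is Lipschitz and takes values in $\mathcal K$. Put $\zeta_j=\delta^{5^j}$ for $0\le j\le m$, and solve on $[0,T]$
\[
\dot u_j=-s_j\,\tilde v_j\big((s_lz_l(\mathbf u))_l\big),\qquad u_j(0)=\zeta_j\qquad(1\le j\le m).
\]
Set $u_0\equiv\delta$. We show by induction on $j$ that $z_j=(u_j)_+$ at all times.

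For $j\le m_0$, \eqref{eq:base} gives $|\dot u_j|\le L|u_j|$, so $e^{-L}\zeta_j\le u_j\le e^L\zeta_j$. Since $e^{5L}\delta\le1$,
\[
u_j\le e^L\zeta_{j-1}^5\le(e^{-L}\zeta_{j-1})^4\le z_{j-1}^4 .
\]
For $j>m_0$, \eqref{eq:out} gives $\dot u_j\le-32\delta z_{j-1}^2$. The induction hypothesis and $|\dot u_{j-1}|\le2$ give $\frac d{dt}z_{j-1}^4\ge-8\delta z_{j-1}^2$. Thus $u_j-z_{j-1}^4$ is nonincreasing, and it is negative at time $0$. This completes the induction.

Moreover, $z_{j-1}\ge\zeta_{j-1}/2$ up to time $\zeta_{j-1}/4\le T$. For $j>m_0$ it follows that
\[
u_j(T)\le\zeta_j-2\delta\zeta_{j-1}^3\le-\zeta_j\le-\rho .
\]
All $u_j$ stay above $-2T=-1/2$. Consequently $\tilde\omega_j(t)=s_j(1+u_j(T-t))$ solves \eqref{eq:char} with $\tilde\bv$ in place of $\bv$. Its final weights are $\theta^\star_j=s_j\zeta_j$, which satisfy $2\beta\le\rho\le|\theta_j^\star|\le\delta_0$. Its initial point satisfies
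\[
1+e^{-L}\rho\le\tilde\omega_j(0)\le\tfrac54\quad(j\le m_0),
\qquad
|\tilde\omega_j(0)|\le1-\rho\quad(j>m_0).
\]

\emph{Step 5: return to the true velocity.}
Let $\|\bt-\bt^\star\|_\infty\le\beta$. Then $\theta_j$ has sign $s_j$, so the characteristic with $\omega_j(T)=s_j+\theta_j$ has $\bt(T)=\bt$. Gr\"onwall's inequality, applied backward in time, gives
\[
\|\bw(0)-\tilde\bw(0)\|_2\le e^{T}\sqrt r\,(\beta+T2^r\rho^2)\le e^{-L}\rho-\rho^2 .
\]
Since $\beta\le\rho^2$, this proves \eqref{eq:start}.
\end{proof}

\section{An Illustrative Example}

Take uniform signs and the decision tree that returns $x_1$ if $x_3=1$ and $x_2$ otherwise:
\[
h(\x)=\tfrac12\,(x_1+x_2+x_1x_3-x_2x_3).
\]
This is a merged staircase with a symmetry of the kind that produces the exceptions in \cite{ABM22}. It is invariant under $(x_1,x_2,x_3)\mapsto(x_2,x_1,-x_3)$. In the high-dimensional mean-field limit of SGD the relevant weights start at zero, so every unit keeps $\theta_1=\theta_2$ and $\theta_3=0$. The risk of that limit never falls below $1/2$.

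For $\sigma=\sin(\cdot+\pi/4)$ the cancellation is explicit:
\[
v_1(\mathbf 0)=v_2(\mathbf 0)=\frac1{2\sqrt2},
\qquad
v_3(\theta_1,\theta_2,0)=-\frac{\sin(\theta_1-\theta_2)}{2\sqrt2}.
\]
Under SMD, a unit without seeds also starts at $\bt=\mathbf 0$. However, $\omega_1$ and $\omega_2$ start at different distances from the threshold, so one weight becomes nonzero before the other. From then on $\omega_3$ moves. Since $1,2,3$ is a ladder with empty base, Theorem~\ref{thm:main} gives arbitrarily small risk with constant width and $O(\log d)$ samples.

\section{Proofs of the Main Results}\label{sec:proofs}

Except in the proof of Theorem~\ref{thm:width}(b), we take $T=1/4$ and
\begin{equation}\label{eq:params}
\delta_0=\min\Big\{\delta_*,\tau^2,\frac{c_0\tau\varepsilon}{40br}\Big\},\qquad
\Lambda=\frac{2^r}{c_0\tau\beta^r},\qquad
\gamma=\frac\varepsilon{20\Lambda},\qquad
\alpha=\frac\gamma{4r},
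\end{equation}
with $\beta$ as in Theorem~\ref{thm:cube}. Note that $\alpha\le\gamma\le\beta/4$. Since $\tau\varepsilon\le1/4$, both $\Lambda$ and $1/\alpha$ are at most $(\tau\varepsilon)^{-C'}$ for some $C'=C'(r,b,c_0)$.

Let $\mathcal E$ be the event that $|M^k_{ij}|\le\alpha$ for all $i,j,k$. By \eqref{eq:azuma},
\begin{equation}\label{eq:good}
\Pr(\mathcal E^c)\le2nd\,e^{-K\alpha^2/(2b^2)}.
\end{equation}

\subsection{Following a Characteristic}

Fix a characteristic on a set $B$ with $|B|\le r$ that satisfies \eqref{eq:start}. For $j\notin B$ put $D_j=\int_0^T|v_j(\bt(t))|\,dt$. We say that unit $i$ is \emph{matched} to the characteristic if
\[
|\omega^0_{ij}-\omega_j(0)|\le\alpha\quad(j\in B),
\qquad
|\omega^0_{ij}|\le1-\gamma-D_j\quad(j\notin B).
\]
This depends only on the initialization of that unit.

\begin{lemma}\label{lem:prob}
Suppose $p_j=1/2$ on a set $A$ and $p_j=1/d$ elsewhere. Then a unit is matched with probability at least $2^{-|A|-3}\,\alpha^{2r}\,d^{-|U\setminus A|}$.
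\end{lemma}

\begin{proof}
The condition for $j\in U$ has probability $2\alpha p_j$. This is at least $\alpha^2$ if $j\in A$, and at least $\alpha^2/d$ otherwise. For $j\in B\setminus U$, the triangular density is at least $\beta-\alpha-\gamma\ge\alpha$ on the required interval. That condition therefore has probability at least $\frac12\cdot2\alpha\cdot\alpha=\alpha^2$.

For $j\notin B$ the probability is $(1-p_j)\big(1-D_j^2/(1-\gamma)^2\big)$. By Cauchy--Schwarz and \eqref{eq:lip},
\[
\sum_{j\notin B}D_j^2\le T\int_0^T\|\bv(\bt(t))\|_2^2\,dt\le\frac1{16}.
\]
The product over $j\notin B$ is thus at least $2^{-|A|}(1-1/d)^d\cdot\frac34\ge2^{-|A|-3}$.
\end{proof}

\begin{lemma}\label{lem:track}
Suppose $K\ge1/\alpha$. On $\mathcal E$, every matched unit satisfies $\|\bt_i^K-\bt(T)\|_2\le\gamma$.
\end{lemma}

\begin{proof}
Put $t_k=kT/K$. Let $\Delta_k$ be the Euclidean distance between $\bw(t_k)$ and the restriction of $\bw_i^k$ to $B$. We show by induction that $\bt_i^k$ is supported on $B$ and that $\Delta_k\le4\sqrt r\alpha$. Both hold at $k=0$, where $\Delta_0\le\sqrt r\alpha$.

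Suppose both hold for all $l<k$. By \eqref{eq:lip},
\[
\sum_{l<k}\int_{t_l}^{t_{l+1}}\|\bv(\bt_i^l)-\bv(\bt(t))\|_2\,dt
\le T\Big(4\sqrt r\alpha+\frac TK\Big)\le\frac{17}{16}\sqrt r\alpha .
\]
The interaction and martingale terms in \eqref{eq:decomp} contribute at most $\frac54\alpha$ to each coordinate. Hence $\Delta_k\le(1+\frac{17}{16}+\frac54)\sqrt r\alpha\le4\sqrt r\alpha$. For $j\notin B$,
\[
|\omega_{ij}^k|\le|\omega_{ij}^0|+D_j+3\sqrt r\alpha\le1-\gamma+3\sqrt r\alpha<1,
\]
so $\theta_{ij}^k=0$. This completes the induction. The lemma follows because $\nabla\psi^*$ is $1$-Lipschitz and $4\sqrt r\alpha\le\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $\mathcal L=\mathcal L(\kappa,r,\tau)$ and $h_{\mathcal L}=\sum_{S\in\mathcal L}\hat h(S)\chi_S$. Parseval's identity gives $|\mathcal L|\le\tau^{-2}$ and $\sum_{S\in\mathcal L}|\hat h(S)|\le1/\tau$.

For each $S\in\mathcal L$, choose a ladder as in the definition of $\mathcal L$ and apply Theorem~\ref{thm:cube}. Each point $\bt^\star+\beta\mathbf 1_V$, $V\subseteq S$, is then the endpoint of a characteristic satisfying \eqref{eq:start} with $|U|\le\kappa$. These points produce the monomial $\chi_S$ through a finite difference:
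\[
\sum_{V\subseteq S}(-1)^{|S\setminus V|}\sigma\big(\x^T(\bt^\star+\beta\mathbf 1_V)\big)
=\beta^{|S|}\chi_S(\x)\int_{[0,1]^S}\sigma^{(|S|)}\big(\x^T(\bt^\star+\beta\mathbf u)\big)\,d\mathbf u .
\]
The integral is within $2br\delta_0$ of $\sigma^{(|S|)}(0)$. Divide by $\beta^{|S|}\sigma^{(|S|)}(0)$. The result approximates $\chi_S$ to within $2br\delta_0/c_0$ in norm, with coefficients whose absolute values sum to at most $2^r/(c_0\beta^r)$.

Suppose that $\mathcal E$ holds and that each of these at most $2^r\tau^{-2}$ characteristics has a matched unit. By Lemma~\ref{lem:track}, replacing an endpoint by the weights of its matched unit changes the corresponding feature by at most $\gamma$ in norm. Multiply by $\hat h(S)$ and sum over $S\in\mathcal L$. We obtain a combination $g$ of the trained units with $\|\mathbf a\|_1\le\Lambda$ and
\[
\|g-h_{\mathcal L}\|\le\frac{2br\delta_0}{c_0\tau}+\Lambda\gamma\le\frac\varepsilon{10}.
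\]
Since $\|h-h_{\mathcal L}\|\le1$,
\begin{equation}\label{eq:comp}
R(g)\le\|h-h_{\mathcal L}\|^2+\frac{3\varepsilon}{10}.
\end{equation}

By \eqref{eq:good} and Lemma~\ref{lem:prob} with $A=\emptyset$, our supposition fails with probability at most
\[
2nd\,e^{-K\alpha^2/(2b^2)}+2^r\tau^{-2}\exp\big(-n\alpha^{2r}d^{-\kappa}/8\big).
\]
For $C$ large enough, this is at most $\varepsilon/5$, we have $K\ge1/\alpha$, and the last term of \eqref{eq:readout} is at most $\varepsilon/2$. When the supposition fails, the minimum in \eqref{eq:readout} is still at most $R(0)\le1$. Adding the three contributions proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:width}}

Note that $\cl(U)=U\cup\cl(U\cap I)$ for every $U\subseteq[d]$.

(a) For $S\in\mathcal S$, choose $U\subseteq I$ with $|U|\le\kappa(h)$ and $S\subseteq\cl(U)$. List $U$, followed by the rest of $\cl(U)$ in the order of addition. This is a $\tau$-ladder of length at most $P$ with base $U$. Hence $\mathcal L(\kappa(h),P,\tau)=\mathcal S$, and Theorem~\ref{thm:main} applies.

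(b) Let $Z_i$ be the closure of the set of seeds of unit $i$, and put $\lambda=\gamma/(2\alpha T)$. If $j\notin\cl(\emptyset)$, then $j\in Z_i$ requires a seed in $I\cup\{j\}$, which has probability at most $q=(P+1)/d$. The $Z_i$ are independent and $n\ge2/\lambda$. For large $d$ we therefore have
\[
\Pr\big(\#\{i:j\in Z_i\}>\lambda n\big)\le(2q^\lambda)^n\le(2q^\lambda)^{2/\lambda}=O(d^{-2}).
\]
So with probability $1-o(1)$, every $j\notin\cl(\emptyset)$ lies in at most $\lambda n$ of the sets $Z_i$. By \eqref{eq:azuma}, for $C$ large enough we also have $\max|M_{ij}^k|\le\gamma/2$ with probability $1-o(1)$.

On these two events, we claim that every $\bt_i^k$ is supported on $Z_i$. This is true initially. Suppose it holds for all units at all steps $l<k$, and let $j\notin Z_i$, so that $j\notin\cl(\emptyset)$. Since $Z_i$ is closed, \eqref{eq:fourier} gives $v_j(\bt_i^l)=0$. A unit $i'$ contributes to $e_{ij}^l$ only if $j\in Z_{i'}$, so $|e_{ij}^l|\le\alpha\lambda$. By \eqref{eq:decomp},
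\[
|\omega_{ij}^k|\le1-\gamma+T\alpha\lambda+\gamma/2=1 .
\]
Thus $\theta_{ij}^k=0$, which proves the claim.

Let $S$ attain the maximum in the definition of $\kappa(h)$. The inclusion $S\subseteq Z_i$ requires at least $\kappa(h)$ seeds in $I$. It holds for some unit with probability at most $n2^Pd^{-\kappa(h)}=o(1)$. Otherwise every trained unit is orthogonal to $\chi_S$, and every combination of the units has risk at least $\hat h(S)^2\ge\tau^2$. \qed

\subsection{Proof of Theorem~\ref{thm:restart}}

Write $\ell=\ell(h)$ and $c=2^{-P-3}\alpha^{2P}$. To handle the reuse of samples, draw in advance an independent initialization for each pair $(t,A)$ with $t\le J$ and $A\subseteq I$. In round $t$, the algorithm uses the one indexed by its current set $A$, provided $A\subseteq I$. Each of these $2^PJ$ initializations is independent of the data. By \eqref{eq:good}, for $C$ large enough, $\mathcal E$ holds for all of the corresponding runs with probability at least $1-\varepsilon/15$. Call this event $\mathcal E^*$.

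On $\mathcal E^*$, the set $A$ never leaves $I$. Indeed, let $j\notin I$ and suppose that $j$ is not a seed of unit $i$. As long as $\theta_{ij}=0$ we have $v_j(\bt_i)=0$. Induction in \eqref{eq:decomp} gives $|\omega_{ij}^k|\le1-\gamma+\frac54\alpha<1$ for all $k$.

Now suppose $A\subsetneq I$. In an ordering of $\mathcal S$ that attains the leap, let $S$ be the first set not contained in $A$. Then $1\le|S\setminus A|\le\ell$. Pick $j\in S\setminus A$, and form the ladder with base $S\setminus\{j\}$ and last entry $j$. Theorem~\ref{thm:cube} gives a characteristic ending at $\bt^\star$, with $j\notin U$ and $|U\setminus A|\le\ell-1$. A unit matched to it has $\theta^0_{ij}=0$. On $\mathcal E^*$, Lemma~\ref{lem:track} gives $|\theta_{ij}^K|\ge2\beta-\gamma>0$, so $j$ is added to $A$.

Call a round \emph{successful} if it has such a matched unit, or if its set $A$ is not a proper subset of $I$. By Lemma~\ref{lem:prob}, conditionally on the data and on the earlier rounds, a round is successful with probability at least
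\[
q=1-\exp(-cnd^{1-\ell})\ge\tfrac c2\min\{1,nd^{1-\ell}\}.
\]
The time to the $P$th success is stochastically dominated by a sum of $P$ geometric variables of mean $1/q$. By Markov's inequality, the first $J-1$ rounds contain $P$ successes except with probability $P/(q(J-1))$. This is at most $\varepsilon/15$ for $C$ large enough. If they do and $\mathcal E^*$ holds, the last round has $A=I$.

For that round, regard each $S\in\mathcal S$ as a ladder equal to its own base. Every characteristic used in the proof of Theorem~\ref{thm:main} then has $U\subseteq A$, so each unit is matched to it with probability at least $c$. All of them have a matched unit except with probability $4^Pe^{-cn}\le\varepsilon/15$. In that case \eqref{eq:comp} holds with $h_{\mathcal L}=h$. The total failure probability is at most $\varepsilon/5$, and \eqref{eq:readout} gives $\E R(\hat f)\le\varepsilon$ as before.

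An update costs $O(nd)$ operations, so the whole procedure costs $O(JKnd)$. Taking $n$ constant, $J=O(d^{\ell-1})$ and $K=O(\log d)$ proves the last statement. \qed

\section{Conclusion}

Neither the linear sample size nor the exceptional targets of the merged-staircase theory are limitations of two-layer networks. A change of mirror potential removes both. The seed number determines the width needed for a single run, and restarts bring the total cost down to the leap exponent.

The results have limits. Training is layerwise, the inputs have independent coordinates, and the exponent $C$ in Theorem~\ref{thm:main} is doubly exponential in the ladder length. The lower bound on the width concerns the updates \eqref{eq:smd} over a bounded time. We also make no claim about the leap conjecture for SGD itself. Natural next steps are to train both layers together, and to find out whether a longer single run lets the units share their discoveries without restarts.

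\end{document}
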